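# A Near-Linear Max-Flow Algorithm with Polylogarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the directed max-flow problem with $N$ nodes, $A$ arcs, and integer capacities at most $C$. With $L=\lceil\log_2(N+A+C)\rceil$, we give an exact algorithm that runs in expected time $AL^{O(1)}$ and reads only $O(L^9)$ random bits. The previous near-linear method makes a random draw at every step, and the known deterministic methods are slower by a superpolylogarithmic factor. The main tool is a deterministic near-linear reduction of the problem to $O(L^2)$ static, undirected congestion approximators. We also obtain a deterministic algorithm whose time is near-linear on every graph when averaged over the last binary digits of $O(L^9)$ capacities. The bounds are not strongly polynomial, and a worst-case deterministic near-linear bound is not obtained.

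**Key Words.** Network optimization, max-flow problems, price adjustment, asynchronous algorithms, derandomization.

## 1. Introduction

Let a directed graph have $N$ nodes, none isolated, and $A$ arcs with capacities in $\{0,1,\ldots,C\}$. The max-flow problem asks for a flow that respects the capacities, is conserved except at a source and a sink, and delivers as much as possible to the sink. Throughout,
$$L=\lceil\log_2(N+A+C)\rceil ,$$
and time is measured on a random access machine with $\Theta(L)$-bit words. We may assume that $L$ exceeds any fixed constant.

The auction algorithm of Bertsekas solves the problem deterministically in time $O(N^2A)$ (Ref. 1, Proposition 3.1). Orlin obtained $O(NA)$ (Ref. 2). For polynomially bounded integer capacities, Chen et al. obtained $A^{1+o(1)}$ (Ref. 3), and a deterministic bound of
$$A\exp\big(O(\log^{5/6}A\,\log\log A)\big)$$
is given in Ref. 4. Recently, Wice achieved expected time $AL^{O(1)}$ (Ref. 5). That algorithm adjusts node prices along a fixed family of cuts, and it depends on randomness in two places:

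(a) Each of its roughly $A$ adjustment steps per phase samples a cut and an edge.

(b) The family of cuts is built by a randomized procedure.

We remove the randomness in (a) altogether (Propositions 3.1 and 3.2) and reduce that in (b) to a short seed. The main result, Proposition 5.2, is an algorithm that always returns a maximum flow, has expected time $AL^{O(1)}$, and uses $O(L^9)$ random bits. With high probability, the flow returned does not depend on these bits. The seed is short enough to be taken from the input, which gives the deterministic average-case bound of Proposition 5.3.

The gain over Ref. 5 is thus in randomness; we do not claim a smaller power of $L$ in the running time. The gain over Ref. 1 is in time, but unlike that result, ours requires integer capacities.

From Ref. 5 we take the transshipment formulation, its initialization, the use of static cuts as price coordinates, and the combination of momentum with an exponential penalty. Our replacement for (a) draws on the Hamiltonian view of momentum and on restarts (Refs. 6, 7), on the extragradient correction (Ref. 8), and on asynchronous integration (Ref. 9). The cuts are built with the cut-matching game (Refs. 10, 11), trimming (Ref. 12), and boundary weights (Ref. 13). The recursion is that of Peng (Ref. 14), with reductions from Refs. 15, 16 and bounded independence as in Ref. 17. Reusing a seed across calls with seed-independent answers is an idea of Ref. 18, and obtaining such answers from the support of all optimal solutions follows Ref. 19.

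Section 2 gives the deterministic adjustment process, and Section 3 applies it to the max-flow problem, assuming that cuts are supplied. Section 4 constructs the cuts from max-flow computations. Section 5 closes this recursion. Finite precision is treated in the appendix.

## 2. Asynchronous Adjustment Algorithm

Let $R$ be a skew-symmetric $J\times J$ matrix with entries in $[-1,1]$ and at most $K\ge1$ nonzero entries per row, so that $\|R\|_2\le K$. Indices $j,l$ are *neighbors* if $R_{jl}\ne0$. Each index has functions $\phi_j\ge0$ and $h_j>0$ on the real line. We assume that $\phi_j'$ and $h_j$ are locally Lipschitz and that, almost everywhere,
$$|\phi_j'|,\ |\phi_j''|,\ |h_j'|\le Kh_j,\qquad h_j\le K(1+\phi_j).\tag{1}$$

The *energy* $H(u)=\sum_j\phi_j(u_j)$ is constant along solutions of $\dot u=R\nabla H(u)$. The following algorithm imitates this motion with outdated derivatives. A small correction dissipates at least as much energy as the delays create.

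**Algorithm A1. Asynchronous Adjustment.** Given $u(0)$, a horizon $T\ge1$, and $\epsilon\in(0,1]$, set $\beta=\epsilon/(4K)$ and $\delta=\beta/(4K)$. Initially, all indices are due.

Step 1. Refresh. For each due index, store $g_j=\phi_j'(u_j)$ and $k_j=h_j(u_j)$, and reset its clock to zero.

Step 2. Update Rates. Update, where they have changed,
$$w=Rg,\qquad \rho_j=k_j+\sum_{l\text{ neighbor of }j}k_l,\qquad \alpha_j=\beta k_j/\rho_j,\qquad f_j=g_j+\alpha_jw_j .$$

Step 3. Advance. Let $u$ move with velocity $Rf$ and each clock $j$ run at rate $\rho_j$. Stop at time $T$. If a clock reaches $\delta$ earlier, its index becomes due; go to Step 1.

**Proposition 2.1.** At every time in $[0,T]$:

(a) $k_j/2\le h_j(u_j)\le2k_j$ and $|f_j-\phi_j'(u_j)|\le\epsilon h_j(u_j)$ for all $j$.

(b) $H(u)\le H(u(0))$.

Moreover, the algorithm needs $(J+H(u(0)))\,T\,(2K/\epsilon)^{O(1)}\log(2J)$ operations and function evaluations.

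**Proof.** (a) By (1), $|w_j|\le K\rho_j$. Hence
$$|f_j-g_j|\le\beta Kk_j,\qquad |f_j|\le2Kk_j,\qquad |\dot u_j|\le2K\rho_j .$$
So $u_j$ stays within $2K\delta$ of its value $\tilde u_j$ at the last refresh, and $\ln h_j$ changes by at most $2K^2\delta=\epsilon/8$. This proves the first assertion. It also gives
$$|\phi_j'(u_j)-g_j|\le2Kk_j|u_j-\tilde u_j|\le\beta Kk_j,\tag{2}$$
so that $|f_j-\phi_j'(u_j)|\le2\beta Kk_j\le\epsilon h_j(u_j)$.

(b) Skew-symmetry gives $g\cdot w=0$ and
$$g\cdot\dot u=-w\cdot f=-\sum_j\alpha_jw_j^2.\tag{3}$$
Regard $\alpha$ as a diagonal matrix. Since $\dot u=w+R\alpha w$ and $\|\alpha^{1/2}R\alpha^{1/2}\|_2\le\beta K\le1$,
$$\sum_j\alpha_j\dot u_j^2\le4\sum_j\alpha_jw_j^2.\tag{4}$$
Consider an interval that starts at a refresh of $j$ and ends no later than the next one. On it, $\int1/\alpha_j\le\delta/(\beta k_j)$. By (2) and the Cauchy–Schwarz inequality,
$$\int(\phi_j'(u_j)-g_j)\dot u_j\le Kk_j\Big(\int|\dot u_j|\Big)^2\le\frac{K\delta}{\beta}\int\alpha_j\dot u_j^2=\frac14\int\alpha_j\dot u_j^2 .$$
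Sum over all indices and intervals up to the given time, and add the integral of (3). By (4), the change in $H$ is nonpositive.

Finally, (1), (a), and (b) give $\sum_j\rho_j\le2K(K+1)(J+H(u(0)))$. Multiplying by $T/\delta$ bounds the number of refreshes after time zero. A refresh changes rates only at the $O(K^2)$ indices within distance two. We store each trajectory by its current linear piece and keep the due times in a heap. Time integrals of the trajectories can be maintained at the same cost. □

## 3. Price Adjustment/Max-Flow Algorithm

For a connected graph with positive edge weights $w_e$, ignoring directions, let $W(S)$ be the weight of the edges with exactly one end in $S$. The *variation* of a price vector $p$ is
$$V(p)=\sum_{e=ij}w_e|p_i-p_j|.$$
A family of node sets is a *$\Gamma$-basis* if each node lies in at most $\Gamma$ of the sets and every $p$ can be written as
$$p=\text{constant}+\sum_Sz_S\mathbf 1_S,\qquad \sum_S|z_S|W(S)\le\Gamma V(p).\tag{5}$$
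Sets with $W(S)=0$ are discarded, and we assume $\Gamma\le2^{O(L)}$.

Suppose that a demand vector $b$ has sum zero and $|b(S)|\le\theta W(S)$ on the basis. Applying (5) to indicator vectors shows that $|b(X)|\le\Gamma\theta W(X)$ for every node set $X$. Thus a basis is a congestion approximator. We use the following result of Sherman (Ref. 20): given such a family in a graph with $E$ edges, a flow meeting $b$, with absolute value at most $2\Gamma\theta w_e$ on each edge, can be found deterministically in time $E(\Gamma L)^{O(1)}$.

Consider now the transshipment problem
$$\min\{a\cdot x\mid Bx=d,\ x\ge0\}$$
on a connected graph with $E$ edges and incidence matrix $B$. Prices $p$ have reduced costs $r=a-B^{\mathsf T}p$. We call $(x,p)$ *$\mu$-centered* if
$$Bx=d,\qquad x,r>0,\qquad x_er_e\ge\mu\ \ \forall e,\qquad x\cdot r\le4E\mu.\tag{6}$$
In our applications, $E$, $\mu$, and all $x_e,r_e$ lie between $2^{-O(L)}$ and $2^{O(L)}$.

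Given such a pair and a $\Gamma$-basis for the weights $x$, we wish to halve $\mu$. A basis cut may contain many edges, whereas Algorithm A1 needs a sparse matrix. We therefore give each edge its own copy of the price of the cut and link the copies.

For each basis set $S$, form a balanced binary tree whose leaves $(e,S)$ are the edges crossing $S$. It has at most $D=1+\lceil\log_2E\rceil$ levels. A tree node $\nu$ has a weight $W_\nu$, the sum of $x_e$ over the leaves below it, and a variable $v_\nu$. There are at most $4\Gamma E$ tree nodes in all. For each edge $e$, and each nonroot $\nu$ with parent $\nu'$, define
$$t_e=\frac{x_er_e}{\mu}-\sum_{S\text{ crossed by }e}(B^{\mathsf T}\mathbf 1_S)_e\,v_{(e,S)},\qquad \ell_\nu=v_\nu-\frac{W_\nu}{W_{\nu'}}v_{\nu'} .$$
Write this as $(t,\ell)=(t^0,0)+Uv$. Introduce a *momentum* $\omega_\nu$ for each tree node, and set
$$u=(t,\ell,\omega),\qquad R=\begin{pmatrix}0&U\\-U^{\mathsf T}&0\end{pmatrix}.$$
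In Algorithm A1, we let $\dot v$ be the momentum part of $f$, which preserves the definitions of $t$ and $\ell$. If $F$ denotes the remaining part of $f$, then $\dot\omega=-U^{\mathsf T}F$.

Let $\gamma=10^{-3}$ and
$$\zeta=\frac{\gamma}{48\Omega},\qquad \eta=\frac{\zeta}{4\Gamma},\qquad q'=\frac{2\Gamma D\Omega}{\gamma^2},\qquad T=2q'.$$
Here $\Omega$, and $q$ below, are multiples of $L$ large enough that $\eta\cosh\Omega>5E$, $e^{q\gamma/2}>5Eq$, and $q\gamma\ge1$.

Momenta have $\phi=h=\eta\cosh\omega$, and links have $\phi=h=\eta\cosh(q'\ell)$. Edges have
$$\phi(t)=(1-\gamma)t-\ln t+e^{q(\gamma-t)}/q,$$
where $\ln t$ is replaced, for $t<\gamma/2$, by its tangent at $\gamma/2$. Thus $\phi'=1-\lambda$, with
$$\lambda(t)=\gamma+\frac1{\max\{t,\gamma/2\}}+e^{q(\gamma-t)},$$
and we take $h=\lambda$. Note that
$$\phi(t)\ge\max\{t,0\}/2+e^{q(\gamma-t)}/q,\qquad \phi(t)\le t\quad\text{for }t\ge1.\tag{7}$$
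The assumptions of Section 2 hold with $K=(\Gamma L)^{O(1)}$.

**Algorithm A2. Price Adjustment Iteration.** Set $v=0$.

Step 1. Run. Set $\omega=0$ and apply Algorithm A1 with $\epsilon=\gamma$ and horizon $T$. If the stored values $k_j$ of the momenta ever sum to more than $6\zeta E$, interrupt the run and repeat Step 1 from the current $v$.

Step 2. Average. With bars denoting time averages over the completed run, set
$$p'=p+\sum_S\frac{\mu\,\bar v_{\mathrm{root}(S)}}{W(S)}\mathbf 1_S,\qquad \hat x_e=x_e(1-\bar F_e).$$

Step 3. Correct. Route $d-B\hat x$ by Sherman's algorithm, and add the result to $\hat x$ to obtain $x'$.

**Proposition 3.1.** Algorithm A2 is deterministic, takes time $E(\Gamma L)^{O(1)}$, and returns a $\mu/2$-centered pair $(x',p')$.

**Proof.** *Running time.* By (6) and (7), the edges and links initially have energy at most $(4+\zeta)E$. The momenta have energy at most $\zeta E$ at the start of a run, and more than $3\zeta E$ at an interruption. By Proposition 2.1(b), each interrupted run therefore lowers the energy of the edges and links by more than $2\zeta E$. So there are $O(1/\zeta)$ runs, all with $H\le5E$, and the time bound follows.

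During the completed run, the momenta have energy at most $12\zeta E$. Together with $H\le5E$, this gives, at all times,
$$t_e\ge\frac\gamma2,\quad \sum_et_e\le10E,\quad |\ell_\nu|\le\frac{\gamma^2}{2\Gamma D},\quad |\omega_\nu|\le\Omega,\quad \|\dot v\|_1\le24\zeta E.\tag{8}$$

*Prices.* The difference $v_{(e,S)}/x_e-v_{\mathrm{root}(S)}/W(S)$ is the sum of $\ell_\nu/W_\nu$ along a tree path on which $W_\nu\ge x_e$. Each edge crosses at most $2\Gamma$ sets. Hence the new reduced costs satisfy
$$|x_er'_e/\mu-\bar t_e|\le\gamma^2\le2\gamma\bar t_e.\tag{9}$$

*Flows.* Let $v^S$ equal $W_\nu$ on the tree of $S$ and zero elsewhere. Then $Uv^S$ has edge entries $-(B^{\mathsf T}\mathbf 1_S)_ex_e$ and zero link entries. Therefore
$$|(d-B\hat x)(S)|=|\bar F\cdot Uv^S|=\frac{|\omega(T)\cdot v^S|}{T}\le\frac{D\Omega}{T}W(S)=\frac{\gamma^2}{4\Gamma}W(S).$$
So Step 3 changes $\hat x_e$ by at most $\gamma^2x_e/2$. Put $y_e=1-F_e$. By Proposition 2.1(a), $y_e$ lies between $(1-\gamma)\lambda(t_e)$ and $(1+\gamma)\lambda(t_e)$, and in particular $y_e\ge\gamma/2$. Thus
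$$|x'_e/x_e-\bar y_e|\le\gamma\bar y_e.\tag{10}$$
Since $\lambda(t_e)\ge1/t_e$, Jensen's inequality gives $\bar y_e\bar t_e\ge1-\gamma$. By (9) and (10), $x'$ and $r'$ are positive and $x'_er'_e\ge0.99\mu$.

*Duality gap.* Integration by parts and (8) give
$$\overline{F\cdot U(v-\bar v)}=-\frac{\omega(T)\cdot(v(T)-\bar v)}T+\overline{\omega\cdot\dot v}\le48\Omega\zeta E=\gamma E.\tag{11}$$
For a link, the average of $\phi'(\ell)(\ell-\bar\ell)$ is nonnegative, because $\phi'$ is increasing. By Proposition 2.1(a), $|\ell-\bar\ell|\le1$, and $H\le5E$, the links thus contribute at least $-5\gamma E$ to the left side of (11). An edge contributes $\bar y_e\bar t_e-\overline{y_et_e}$. Hence
$$\sum_e\bar y_e\bar t_e\le6\gamma E+\sum_e\overline{y_et_e}.$$
Considering $t\le\gamma$ and $t\ge\gamma$ separately shows that
$$t\lambda(t)\le\gamma t+1+\gamma+\gamma\lambda(t).$$
Also, $\overline{\lambda(t_e)}\le2x'_e/x_e$ by (10). Writing $G=x'\cdot r'/\mu$ and using (8)–(10), we obtain
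$$G\le1.01\Big[(1+17\gamma)E+2\gamma\sum_ex'_e/x_e\Big].$$
Finally, $(x'-x)\cdot(r'-r)=0$ because $B(x'-x)=0$. With (6), this yields
$$\sum_ex'_e/x_e\le x'\cdot r/\mu\le G+4E.$$
The last two inequalities imply $G\le1.1E$, so $x'\cdot r'\le4E(\mu/2)$. □

We return to the max-flow problem. The *size* of an instance is its number of nodes plus arcs. For the reuse of random bits, it is essential that the answer not depend on which bases are supplied.

**Proposition 3.2.** A max-flow instance of size $M\le2^{O(L)}$, with integer capacities at most $2^{O(L)}$, can be solved deterministically in time $M(\Gamma L)^{O(1)}$, given answers to $O(L^2)$ successive requests for a $\Gamma$-basis. Each request concerns a connected graph with $O(M)$ edges whose weights are powers of two between $2^{-O(L)}$ and $2^{O(L)}$. The integer maximum flow returned is the same for all valid answers.

**Proof.** We first show that $O(L)$ requests suffice to find the optimal value of a feasible min-cost flow problem with such integer data, together with its *support*, the set of arcs that carry flow in some optimal solution.

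We initialize as in Ref. 5. Delete arcs of zero capacity. Join every node to a new root by two opposite arcs, with positive integer capacities chosen so that filling every arc to half its capacity meets the demands. Give the new arcs a cost exceeding the sum of all absolute costs; then no optimal solution uses them.

Next, replace each arc $(i,j)$ of capacity $c$ by a node with supply $c$, an edge from it to $j$ with the cost of the arc, and an edge from it to $i$ with cost zero. These edges carry the flow and the unused capacity, and the demand at $i$ is raised by $c$. Let $\mu$ be the largest absolute product of a cost and a capacity. Give each such node the price $4\mu/c$ and all other nodes the price zero. At half capacity, every $x_er_e$ lies in $[1.5\mu,2.5\mu]$, so (6) holds.

Apply Algorithm A2 $O(L)$ times, until $4E\mu c_{\max}<1/(4E)$, where $c_{\max}$ is the largest capacity. Rounding the weights to powers of two in the requests at most doubles $\Gamma$. The cost of $x$ now exceeds the optimum by at most $4E\mu<1$, which determines the optimal value.

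If an optimal solution is positive on $e$, then an integer optimal solution $x^*$ has $x_e^*\ge1$. Since $x^*\cdot r\le x\cdot r$, (6) gives $x_e\ge1/(4E)$. Otherwise, write $x$ as a convex combination of integer flows. The nonoptimal ones have total coefficient at most $4E\mu$, so $x_e<1/(4E)$. This determines the support.

For the max-flow problem, find the maximum value by using a return arc of cost $-1$, and fix that value as a demand. Maintain an interval for each arc, initially $[0,c]$, such that some maximum flow lies in all the intervals.

To halve the intervals, minimize the total absolute deviation from their midpoints. After scaling to integers, this is a min-cost flow problem with a forward and a backward arc of unit cost for each original arc. The two are not both in the support, since otherwise an average of optimal solutions would use both and could be improved. Keep the upper half of the interval if the forward arc is in the support, and the lower half otherwise. Every optimal solution lies in the new intervals.

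After $O(L)$ halvings, the lengths sum to less than $1/2$. The lower endpoints then form a dyadic flow with total absolute imbalance less than 1. Carry the imbalances on arcs of unit cost to or from an extra node, and give the other arcs cost zero. The arcs whose last fractional binary digit is 1 have even degree at every node. Decompose them into undirected cycles, and clear that digit by pushing around each cycle in a direction that does not increase the cost. Repeating this for all fractional digits gives an integer flow within the capacities. Its cost is less than 1, hence zero, so it is a maximum flow.

Optimal values and supports do not depend on the bases, and all other steps are deterministic. □

## 4. Cut Construction Algorithms

We now construct a basis, assuming a deterministic max-flow oracle. A *seed* consists of $O(L^2)$ random bits. It specifies a polynomial of degree less than $s$ over a binary field of size $2^{O(L)}$, and hence $s$-wise independent values, where $s$ is a large even multiple of $L$. *With high probability* means with probability at least $1-2^{-cL}$, where the constant $c$ can be made arbitrarily large.

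Consider an undirected graph on a node set $X$, with positive integer edge weights and node *masses* $m_i$, all at most $2^{O(L)}$. Write $V_X$ for its variation. The next algorithm maintains a removed set $P$, initially empty, and $Q=X\setminus P$. It also maintains, implicitly, a probability vector $\pi_i$ on $X$ for each node, initially the $i$th unit vector.

**Algorithm A3. Splitting.** Perform Steps 1–3 for a sufficiently large number $O(L^2)$ of rounds, stopping early if $m(P)\ge m(X)/40$. Then perform Step 4.

Step 1. Project. Obtain a sign vector $\xi$ from a fresh seed, and compute $z_i=\pi_i\cdot\xi$. Sort the mass of $Q$ by $z_i$ and divide it into halves at a median $z^*$, dividing the mass of a node when necessary. Choose the half that contributes more to $\Sigma=\sum_Qm_i(z_i-z^*)^2$. Its outermost quarter is the supply, and the other half is the sink capacity.

Step 2. Route. Find a maximum flow within $Q$ and the source side $P'$ of a minimum cut. Move $P'$ from $Q$ to $P$. Decompose the flow from the remaining supply into paths. Let $y_{ij}$ be the amount sent from $i$ to $j$.

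Step 3. Average. Simultaneously for all these pairs, add $y_{ij}(\pi_j-\pi_i)/(2m_i)$ to $\pi_i$, and symmetrically for $j$.

Step 4. Trim. Find a maximum flow from $P$, with unlimited supply, to sinks of capacity $m_i$ at the nodes of $Q$. Let $Y\supseteq P$ be the source side of a minimum cut, and $Z=X\setminus Y$. Call $Z$ *final* if there was no early stop.

A one-node set is declared final at once. The data in Step 2 become integer after multiplication by 8. The pairs and amounts are found in near-linear time with dynamic trees (Ref. 21), and $z$ is computed by applying the earlier averaging steps to $\xi$.

**Proposition 4.1.** Let $b_i$ be the weight of the edges between $Y$ and $Z$ that meet $i$.

(a) $m(Y)\le0.8m(X)$ and $b(X)\le m(X)$. If $Z$ is not final, then $m(Z)\le(39/40)m(X)$.

(b) For all $p$ and all scalars $\theta$,
$$\sum_Xb_i|p_i-\theta|\le2\sum_Zm_i|p_i-\theta|+2V_X(p).$$

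(c) With high probability, if $Z$ is final, then for all $p$,
$$\min_\theta\sum_Zm_i|p_i-\theta|\le O(L^2)V_X(p).$$

**Proof.** (a) In Step 2, the weight of the cut edges plus the sink capacity in $P'$ is at most the supply in $P'$, hence at most $\min\{m(P'),m(Q)/8\}$. In particular, at least $3/8$ of the mass of $Q$ remains. At the end, therefore, $m(P)\le(1/40+5/8)m(X)$, and the edges between $P$ and $Q$ weigh at most $(1/40+1/8)m(X)$. The last quantity bounds the minimum cut in Step 4, which has value $b(X)/2+m(Y\setminus P)$. This gives the first two assertions, and the third follows from the stopping rule.

(b) The flow of Step 4 saturates the edges from $Y$ to $Z$ and continues inside $Z$ to the sinks. Apply the triangle inequality along its paths, starting once from each end of each cut edge.

(c) Let $\pi^*$ be the mass-weighted mean of the $\pi_i$ over $Q$, and let $\Pi=\sum_Qm_i\|\pi_i-\pi^*\|_2^2$. Initially, $\Pi\le m(X)$.

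In Step 2, all supply outside $P'$ is routed to sinks outside $P'$. Each new $\pi_i$ is a convex combination of the old one and the midpoints $(\pi_i+\pi_j)/2$. By convexity, a round decreases $\Pi$ by at least
$$\Delta=\tfrac12\sum y_{ij}\|\pi_i-\pi_j\|_2^2+\sum_{P'}m_i\|\pi_i-\pi^*\|_2^2 .$$

The supply contributes at least $\Sigma/8$ to $\Sigma$, and every pair has $|z_i-z_j|\ge|z_i-z^*|$. Put $\bar z=\pi^*\cdot\xi$, so that $m(Q)(\bar z-z^*)^2\le\Sigma$. Unless the round causes an early stop, $m(P')\le m(Q)/39$, and hence
$$\Sigma/8\le\sum y_{ij}(z_i-z_j)^2+2\sum_{P'}m_i(z_i-\bar z)^2+2\Sigma/39.\tag{12}$$

For a fixed vector $a$, the moment bound $\mathbb E(a\cdot\xi)^s\le s^{s/2}\|a\|_2^s$ shows that $(a\cdot\xi)^2\le4s\|a\|_2^2$ except with probability $2^{-s}$. Applying this to all $\pi_i-\pi_j$ and $\pi_i-\pi^*$, we get $\Sigma\le O(L)\Delta$ from (12).

On the other hand, $\Sigma\ge\sum_Qm_i(z_i-\bar z)^2$. The latter sum has mean $\Pi$ and second moment at most $3\Pi^2$. By the Paley–Zygmund inequality, it is at least $\Pi/2$ with probability at least $1/12$, conditionally on the earlier rounds. Since $\Pi$ never increases, with high probability either the algorithm stops early or finally
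$$\Pi\le1/(4|X|m(X)^2).$$

In the second case, $\|\pi_i-\pi_j\|_1\le1/m(X)$ for all $i,j\in Q$. Each $\pi_i$ is supported on the connected component of $i$, so $Q$ lies in one component. On it, $p$ varies by at most $V_X(p)$. Thus
$$|\pi_i\cdot p-\pi_j\cdot p|\le V_X(p)/m(X).$$

Each averaging operator is nonexpansive in the norm $\sum_im_i|p_i|$. It moves $p$ by at most $\sum y_{ij}|p_i-p_j|\le V_X(p)$, since the paths respect the edge weights. Telescoping over the rounds gives $\sum_im_i|p_i-\pi_i\cdot p|\le O(L^2)V_X(p)$. Now take $\theta=\pi_j\cdot p$ for any $j\in Q$, and note that $Z\subseteq Q$. □

**Proposition 4.2.** Let a connected graph have $n$ nodes, $E\le2^{O(L)}$ edges, and weights as in Proposition 3.2. With high probability, an $O(L^5)$-basis can be built with $O(L^4)$ seeds, $EL^{O(1)}$ time, and max-flow calls of total size $O(EL^4)$. The capacities in these calls are integers of magnitude $O(nEL)$.

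**Proof.** Let $\hat E$ be $E$ rounded up to a power of two. At *scale* $k$, ignore the edges lighter than $2^k/\hat E$, and give node $i$ of a set $X$ the mass
$$m_i^{k,X}=2^k+\sigma\cdot(\text{weight of the nonignored edges from $i$ to the outside of $X$}).$$
Here $\sigma=\Theta(1/L)$ is a sufficiently small power of two.

Start with the one-set partition, at a scale where $n2^k$ is at most the smallest weight. To obtain the partition of the next scale, apply Algorithm A3 to every set, and continue, with updated masses, on all nonempty pieces that are not final.

We claim that the total mass at the end of scale $k$ is at most $3n2^k$. Inductively, it is at most $2n2^k$ at the start of that scale. By Proposition 4.1(a), a piece that is not final has at most $0.98$ times the mass of its parent. Every piece has mass at least $2^k$, so the splitting depth is at most some $D'=O(L)$. Each level multiplies the total mass by at most $1+\sigma$. Choosing $\sigma$ with $(1+2\sigma)^{D'}\le3/2$ proves the claim.

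In units of $\sigma2^k/\hat E$, all data at scale $k$ are integers, and the total mass is $O(nEL)$. Edge weights may be truncated at $m(X)$, since no such edge is cut. All pieces at the same scale, depth, and round share a seed. There are $O(L)$ scales, as shown below, which gives the resource bounds.

Fix $p$. For each set $S$ in the partition of scale $k$, let $\theta_S$ minimize $\sum_Sm_i^{k,S}|p_i-\theta|$. An edge lies in $O(L)$ pieces at one scale, so Proposition 4.1(b), (c) gives
$$\sum_S\sum_{i\in S}m_i^{k,S}|p_i-\theta_S|\le O(L^3)V(p).\tag{13}$$
At the initial scale, (13) holds by connectivity. Applying (13) to indicators of single nodes shows that all sets are singletons once $2^k$ exceeds $O(L^3)$ times the total edge weight. We stop at that scale.

Let $S^+$ be the set of scale $k-1$ that contains $S$. The change of scale at most doubles each mass. By Proposition 4.1(b), each level of splitting multiplies $\sum_{S^+}m_i|p_i-\theta_{S^+}|$ by at most $1+2\sigma$ and adds at most $2\sigma V_{S^+}(p)$. Thus (13) also holds with $\theta_{S^+}$ in place of $\theta_S$.

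The ignored edges weigh at most $2^k$ in all, so $W(S)\le m^{k,S}(S)/\sigma$. The triang inequality at each node of $S$ now gives, at each scale,
$$\sum_SW(S)|\theta_S-\theta_{S^+}|\le O(L^4)V(p).$$
Up to a constant, $p$ is the sum of $(\theta_S-\theta_{S^+})\mathbf 1_S$ over all later scales and their sets. This proves (5), and each node lies in $O(L)$ sets. □

## 5. Efficient Implementation

The calls in Proposition 4.2 are too large in total to be answered recursively. We first shrink the graph, at a loss in the quality of the basis.

**Proposition 5.1.** Let $G$ be a graph as in Proposition 4.2, and let $1\le\kappa\le2^L$ be a power of two. With one seed and in time $EL^{O(1)}$, we can construct a connected graph $G_0$, whose weights are again powers of two in the range $2^{\pm O(L)}$, such that with high probability:

(a) $G_0$ has $O(EL^4/\kappa+L)$ edges.

(b) Any $O(L^5)$-basis of $G_0$ yields, deterministically and in time $EL^{O(1)}$, an $O(\kappa L^5)$-basis of $G$.

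**Proof.** The stretch of $e$ in a spanning tree is $\mathrm{st}(e)=w_e\sum_f1/w_f$, summed over the tree path between the ends of $e$. A tree of total stretch $O(EL^3)$ can be found deterministically in near-linear time (Ref. 22).

Form $G_1$ from this tree, with weights multiplied by $\kappa$, and a sample of the edges of $G$. Edge $e$ is sampled with probability
$$\min\{1,c_1L(1+\mathrm{st}(e))/\kappa\},$$
rounded up to a power of two, and its weight is divided by that probability. The choices are $s$-wise independent.

Let $\Lambda_1$ be the Laplacian of $G_1$ and $\Lambda$ its expectation. On the vectors of sum zero, put $\Xi=\Lambda^{-1/2}(\Lambda_1-\Lambda)\Lambda^{-1/2}$. The effective resistance across $e$ under $\Lambda$ is at most $\mathrm{st}(e)/(\kappa w_e)$. Hence the edge terms of $\Xi$, and $\mathbb E\Xi^2$, have norm at most $1/(c_1L)$. For fully independent choices, the matrix Bernstein inequality (Ref. 23) gives
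$$\Pr[\|\Xi\|_2\ge z]\le2n\exp\big(-c_1Lz^2/(2+z)\big).$$
For $c_1$ large relative to $s/L$, integration gives $\mathbb E\operatorname{tr}\Xi^s\le2n4^{-s}$.

This trace is a polynomial of degree $s$ in the choices, so its expectation is the same under $s$-wise independence. By Markov's inequality, $\|\Xi\|_2\le1/2$ except with probability $2n2^{-s}$. In that event, every cut satisfies
$$W_G/2\le W_{G_1}\le3\kappa W_G .$$
The scalar version of this argument bounds the sample size by $O(EL^4/\kappa+L)$.

Mark an arbitrary node, the ends of the sampled edges, and the branching nodes of the subtree that spans these nodes. This subtree consists of edge-disjoint paths between marked nodes. Delete a lightest edge from each path, and insert an edge of the same weight between the ends of that path. The resulting graph $G_2$ and the graph $G_1$ can each be routed in the other with congestion 2, so their cut weights agree within a factor 2.

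The graph $G_2$ consists of a graph $G_0$ on the marked nodes, which satisfies (a), and a forest rooted at these nodes. Write $p$ as the vector that copies the price of each root to its tree, plus
$$\sum_f(p_{\mathrm{child}(f)}-p_{\mathrm{parent}(f)})\mathbf 1_{T_f},$$
where $T_f$ is the subtree below the forest edge $f$. The first part is represented by the basis of $G_0$, with every root replaced by its tree. The second satisfies the sum bound in (5) with factor 1, but a node may lie in too many sets $T_f$.

To correct this, use a heavy-path decomposition to divide the forest edges into descending paths, so that each root-to-node path meets $O(L)$ of them. On one such path, let $T_1\supset\cdots\supset T_h$ be the subtrees below the edges of one weight $w$, and put $T_{h+1}=\emptyset$. Replace these sets by the sets $T_i\setminus T_{j+1}$, for the intervals $[i,j]$ of a balanced binary subdivision of $[1,h]$.

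Each new set has cut weight at most $2w$, and each $T_i$ is a disjoint union of $O(L)$ new sets. There are $O(L)$ distinct weights, so a node lies in $O(L^3)$ new sets. We have an $O(L^5)$-basis of $G_2$. Since variation is an integral of cut weights, the comparison of cuts above proves (b). □

We can now prove the main result.

**Proposition 5.2.** For every constant $c\ge3$, there is an algorithm for the directed max-flow problem with integer capacities at most $C$ such that:

(a) It reads $O(L^9)$ random bits and always returns an integer maximum flow and a minimum cut.

(b) With probability at least $1-2^{-cL}$, it takes time $AL^{O(1)}$ and returns a flow determined by the input alone.

(c) Its expected running time is $AL^{O(1)}$.

**Proof.** Let $\kappa=\Theta(L^{10})$ be a sufficiently large power of two. Solve instances of size at most $\kappa$ by the algorithm of Ref. 1. Solve a larger instance by Proposition 3.2. Answer each request by applying Proposition 5.1 and then Proposition 4.2 to $G_0$, with the max-flow calls made recursively.

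An instance of size $M$ generates calls of total size
$$O(L^2)\cdot O(ML^4/\kappa)\cdot O(L^4)\le M/2 .$$
The loss of quality by the factor $\kappa$ affects only the nonrecursive work, which remains $ML^{O(1)}$. By the last assertion of Proposition 4.2, the ranges of the numbers do not grow with the depth. Thus the recursion has depth $O(L)$, makes $O(A)$ calls, and takes total time $AL^{O(1)}$.

Apart from its descendants, a call uses $O(L^2)\cdot O(L^4)$ seeds, that is, $O(L^8)$ bits. Draw one block of that length for each depth, and let all calls at that depth use the same block. This takes $O(L^9)$ bits.

To justify the reuse, consider an ideal execution, in which every recursive call is answered with the fixed flow of Proposition 3.2, or of Ref. 1 for small instances. A call is cut off if it exceeds the size bounds above. The instances generated at depth $j$ are then functions of the blocks of smaller depth, so they are independent of block $j$.

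Propositions 4.2 and 5.1 therefore apply to each of these instances separately. A union bound, which needs no independence among calls, shows that all constructions succeed with probability at least $1-2^{-cL}$. In that event, induction from the deepest calls shows that the actual execution coincides with the ideal one. This proves (b).

Finally, stop the computation if it exceeds its time bound. Check the feasibility of the output, and search its residual graph to verify maximality and obtain a minimum cut. If anything fails, run the $O(N^2A)$ algorithm of Ref. 1. This gives (a), and (c) follows because $N^2\,2^{-cL}\le1$. □

Let $b=O(L^9)$ be the number of bits just used. Fix a graph with ordered arcs and an odd bound $C$. Call two capacity vectors *equivalent* if they differ only in the last binary digits of the first $b$ capacities.

**Proposition 5.3.** There is a deterministic algorithm, correct on all inputs with integer capacities at most $C$, with the following property. For every graph and every equivalence class, its time is $AL^{O(1)}$ on all but a fraction $2^{-cL}$ of the class, and also on average over the class.

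**Proof.** If $A<b$, use Ref. 1. Otherwise, record the $b$ digits and set them to zero. Solve the resulting instance by Proposition 5.2, with the recorded digits in place of the random bits. Restore the capacities and finish with at most $b$ augmentations, each taking time $O(A)$. As the input ranges over a class, the modified instance stays fixed while the recorded digits range over all $b$-bit strings. □

## 6. Conclusions

We draw two conclusions for the max-flow problem with integer capacities:

(i) Sampling is not needed for near-linear price adjustment. Local clocks and a dissipative correction suffice. In particular, a deterministic near-linear construction of $L^{O(1)}$-bases for undirected graphs would give a deterministic near-linear algorithm for the directed problem.

(ii) The bases can be built from polylogarithmically many random bits, because the flows used to build them can be made independent of those bits.

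Whether the remaining bits can be removed in the worst case is left open.

## 7. Appendix: Finite Precision

We indicate why $O(L)$-bit numbers suffice. Let $\vartheta=2^{-c'L}$, where the constant $c'$ is chosen after all the others.

In Algorithm A1, round the entries of $R$ (preserving skew-symmetry) and the values $g_j,k_j,f_j$ to multiples of $\vartheta$. Refresh an index at the last multiple of $\vartheta$ before its clock reaches $\delta$. The piecewise linear trajectories and their integrals are then computed exactly.

In Algorithm A2, as long as $H\le5E$, all states, rates, and derivatives are at most $2^{O(L)}$, and every $h_j$ is at least $2^{-O(L)}$. Hence each clock reaches $\delta/2$ before it is reset. Each identity or inequality used in Propositions 2.1 and 3.1 is perturbed by at most $2^{O(L)}\vartheta$. This is absorbed by the margins in the energy decrease, the bound $H\le5E$, and the final constants $0.99$ and $1.1$.

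After each iteration, round $p'$ and $x'$ to the grid, and send the remaining imbalance along a spanning tree, so that $Bx'=d$ holds exactly. In particular, Sherman's algorithm is needed only up to an imbalance of $2^{-O(L)}$. An iteration multiplies each flow by at least $\gamma/4$, and flows are bounded by the capacities. With (6), this keeps all flows and reduced costs in the assumed ranges.

In Algorithm A3, the averaging operators are nonexpansive in the maximum norm, so the projections can be computed with error $2^{O(L)}\vartheta$. They are used in the analysis only while $\Pi>1/(4|X|m(X)^2)$, and there this error affects only constant factors.
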